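# A supermartingale perspective on learning Fourier phases: from a degenerate saddle to cubic sample complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ricci, Merger and Goldt introduced a classification task in which only the phase of one Fourier mode separates $N$-dimensional inputs from white noise. Their main theorem states that online stochastic gradient descent (SGD) finds this mode at cubic sample complexity. We give a short, self-contained proof that uses neither likelihood ratios nor the theory of information exponents. Each bound on the search phase follows from a one-step inequality and optional stopping. The negative half of the theorem is proved on a larger range of learning rates. The positive half is false as printed. We give counterexamples and prove it in a corrected, sharp form: for learning rates $\delta\ll N^{-2}$, SGD weakly recovers the mode after $n$ steps if and only if $n\delta\gg N$.

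## 1 Introduction

Much of the structure of an image is stored in its Fourier phases. To measure how hard this structure is to learn, Ricci, Merger and Goldt [1] train a single neuron to tell white noise from noise with one perturbed phase. According to their Theorem 3, online SGD learns nothing in $n\ll N^3$ steps and weakly recovers the perturbed mode in $n\gg N^3\log^2N$ steps.

Their proof computes fourth moments in pixel space, expands a likelihood ratio in Hermite polynomials, and invokes the theorems of Ben Arous, Gheissari and Jagannath [2]. Those theorems require a loss that is monotone in a single overlap. A Fourier mode has two overlaps, and the loss has a degenerate saddle at the origin. The necessary extension is left in [1] to an analogy with Bardone and Goldt [3].

Here we show that two quadratic coordinates remove this difficulty. The **main contributions** are as follows:

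- We identify a quadratic form $q$ in the overlaps whose truncated reciprocal is a supermartingale. This bounds the escape time without comparing SGD to a deterministic trajectory, and without logarithmic losses (Lemma D.1).
- We obtain all the lower bounds from one moment inequality, which exploits the contraction caused by normalising the weights (Lemma C.1).
- We show that the positive half of the printed theorem needs three corrections (Proposition 2).

### Further related works

**Online SGD with one direction.** The exponent three and the splitting of SGD into drift, martingale and normalisation come from [2]. The competition between drift and normalisation within one step is explained by Damian et al. [4]. Bruna [5] obtains rates without logarithms in a single-index setting, from a favourable initialisation and at fixed success probability.

**Competing directions.** Several overlaps are treated in [3, 6, 7, 8], where their growth is tracked along the trajectory. The selection of one direction at the expense of the others, which underlies Proposition 2(iii), is familiar from [6, 7, 8].

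**Classical tools.** Drift inequalities and last-exit decompositions are standard for Markov chains [9]. Our use of Sard's theorem follows stochastic approximation [10]. Following a function that vanishes on the stable set of a saddle is an idea of Pemantle [11].

## 2 The isotropic Fourier data model

Fix $\varepsilon>0$, and let $u,v\in\mathbb R^N$ be the unit cosine and sine vectors of a frequency $k_0\notin\{0,N/2\}$. The label $y$ is uniform on $\{\pm1\}$. For $y=-1$, the input $x$ is white noise. For $y=+1$, the phase $\varphi$ of its $k_0$-th Fourier coefficient is replaced by $\varphi+\varepsilon\sin\varphi+U$, with $U$ uniform on $\{0,\pi/2,\pi,3\pi/2\}$, and the conjugate coefficient is changed to match.

That coefficient equals $\sqrt{N/2}\,(u\cdot x-i\,v\cdot x)$. The model of [1] with $\Sigma=I$ is therefore

$$
\xi:=(u\cdot x,\,v\cdot x)=R(\cos\psi,-\sin\psi),\qquad
\psi=\begin{cases}\varphi,&y=-1,\\ \varphi+\varepsilon\sin\varphi+U,&y=+1.\end{cases}\tag{1}
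$$

Here $R^2\sim\chi^2_2$, the angle $\varphi$ is uniform, and the part of $x$ orthogonal to $u,v$ is standard Gaussian. These three variables, $U$ and $y$ are independent.

The maps $U\mapsto U+\pi/2$ and $(\varphi,U)\mapsto(-\varphi,-U)$ show that, given $y$, *the law of $\xi$ is invariant under the symmetries of the square.*

## 3 Sample complexities of online SGD

Spherical online SGD on the loss $L(w;x,y)=1-y\sigma(w\cdot x)$ starts from $w_0\sim\mathrm{Unif}(\mathbb S^{N-1})$. With a fresh sample and learning rate $\delta=\delta_N$, each step maps $w$ to

$$
w'=\frac{w+\delta g}{|w+\delta g|},\qquad g=-\nabla_{\rm sph}L=y\,\sigma'(w\cdot x)\,\bigl(x-(w\cdot x)w\bigr).\tag{2}
$$

The update in [1] is printed with the opposite sign. This amounts to replacing $\sigma$ by $-\sigma$, so both conventions are covered.

We assume that $\sigma\in C^1(\mathbb R)$ and that $\sigma'$ grows at most polynomially. An integrability condition is needed but left implicit in [1], and ours is that of [4]. We do not need $\sigma$ to be even.

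Let $h_j$ be the probabilists' Hermite polynomials, let $c_j^\sigma=\mathbb E[\sigma(Z)h_j(Z)]$ for $Z\sim\mathcal N(0,1)$, and let $J_4$ be the Bessel function of the first kind of order four. Define

$$
\kappa=\frac{c_4^\sigma J_4(4\varepsilon)}{48},\qquad m_t=(\alpha_{u,t},\alpha_{v,t})=(w_t\cdot u,\,w_t\cdot v).
$$

**Theorem 1.** *Run online SGD (2) on samples from (1).*

*(a) If $\delta\ll1/N$ and $n\ll N^3$, there is **no recovery**: $\max_{t\le n}|m_t|\to0$ in probability.*

*(b) Let $\kappa\neq0$. There is $\eta=\eta(\sigma,\varepsilon)>0$ such that, for $\delta\ll N^{-2}$, the **weak recovery** property*

$$
\lim_{N\to\infty}P(|m_n|\ge\eta)=1
$$

*holds if and only if $n\delta\gg N$. In particular, it holds whenever $1/(N^2\log^2N)\ll\delta\ll1/N^2$ and $n\gg N^3\log^2N$.*

*Sketch of the proof.* Put $s=|m|^2$. Call $q,p$ the two forms $\alpha_u^2-\alpha_v^2$ and $2\alpha_u\alpha_v$, in this order if $\kappa\ge0$ and in the opposite order otherwise. Then $p^2+q^2=s^2$, and the population loss is $1-|\kappa|(q^2-p^2)+O(s^3)$.

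In one step, the signal raises $s^2$ by $O(\delta s^3)$ on average, while normalisation lowers it by order $\delta^2Ns^2$. This gives (a). Near the origin, $|q|$ increases on average by order $\delta s|q|\ge\delta q^2$. Hence $1/|q|$, which starts at order $N$, decreases by at least order $\delta$ per step, and SGD escapes in about $N/\delta$ steps. It then stays away, because it is very unlikely to climb back across a regular level of the loss. The complete proof is in Appendices A–D. ∎

Part (a) contains the negative half of [1, Theorem 3], which assumes $\delta\ll1/(N\log N)$. The positive half printed there differs from (b) in three ways. It allows $\delta$ up to $o(1/(N\log N))$, it does not require $\kappa\ne0$, and it bounds *each* overlap from below. None of these features can be kept, as we prove in Appendix E.

**Proposition 2.** *Let $\delta\ll1/N$ and fix $A,\beta>0$.*

*(i) If $\delta\ge N^{-2}\log^\beta N$ and $n\le N^3\log^AN$, there is no recovery.*

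*(ii) If $\kappa=0$, $\delta\ge1/(N^2\log^2N)$ and $n\le N^A$, there is no recovery.*

*(iii) If $\sigma=h_4$ and $J_4(4\varepsilon)>0$, then $\mathbb E[\alpha_{u,n}^2\alpha_{v,n}^2]\le C/N$ for all $n$.*

Case (iii) includes the parameters $\sigma=h_4$, $\varepsilon=1.2$ simulated in [1]. What is recovered is the plane spanned by $u,v$, which is how the text and figures of [1] describe the result.

The window of learning rates in [1] is that of [3, Proposition 2], where the actual step is $\delta_N/N$. Under that reading, the whole window satisfies $\delta\ll N^{-2}$, and Theorem 1(b) decides recovery for every $n$.

## 4 Conclusions and future perspectives

For $\kappa\ne0$, the sample complexity of the task is cubic with no logarithmic correction: any $n\gg N^3$ suffices with $\delta=(nN)^{-1/2}$. Our results do not decide whether $n\gg N^3\log^2N$ suffices in the narrow range $N^{-2}\lesssim\delta\le N^{-2}(\log N)^{o(1)}$. It would also be interesting to find a similar supermartingale for the power-law spectra considered in [1].

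## A Preliminaries

### A.1 Notation and classical results

Throughout, $N$ is large and $\delta\ll1/N$. We take $\sigma$ non-constant, since otherwise SGD does not move. Constants $c,C>0$ may change from line to line but do not depend on $N,\delta,n$ or $w$. For a random variable, $Y=O(b)$ means $\|Y\|_{L^k}\le C_kb$ for every finite $k$. In one-step estimates, expectations are conditional on the current weight, and $m'$ is the overlap after the step.

Besides optional stopping, we use four classical facts.

- **Mehler's formula.** For $|r|<1$ and $X\in\mathbb R$, we have $\mathbb E\,\sigma(rX+\sqrt{1-r^2}Z)=\sum_jc_j^\sigma r^jh_j(X)/j!$.
- **Burkholder's inequality.** For martingale differences $d_i$ and $k\ge2$, we have $\|\sum_i d_i\|_{L^k}^2\le C_k\sum_i\|d_i\|_{L^k}^2$.
- **Sard's theorem.** The critical values of a real $C^d$ function on a $d$-dimensional manifold have measure zero.
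- **Weierstrass's theorem.** Polynomials are dense in $C^1$ of a closed ball.

### A.2 One step of SGD

Write $\rho=\sqrt{1-s}$ and $T=w\cdot x=m\cdot\xi+\rho Z$, with $Z\sim\mathcal N(0,1)$ independent of $(y,\xi)$. Since $g\perp w$,

$$
m'=\frac{m+\delta\gamma}{\sqrt D},\qquad \gamma=y\sigma'(T)(\xi-Tm),\qquad D=1+\delta^2|g|^2.\tag{A.1}
$$

The functions $F(m)=\mathbb E[y\sigma(T)]$ and $B(m)=\mathbb E\gamma$ are continuous on the closed unit disc and do not depend on $N$. The population loss is $1-F$.

Polynomial growth gives $\gamma=O(1)$ and $|g|^2=O(N)$. The class $y=-1$ alone gives $\mathbb E|g|^2\ge\frac12(N-1)\mathbb E\sigma'(Z)^2$. Using $1/D\le1-\delta^2|g|^2+\delta^4|g|^4$, we obtain $\mathbb E[1/D]\le1-c\delta^2N$.

Let $H$ be a homogeneous polynomial of degree $d\ge2$. Expanding $H(m')=D^{-d/2}H(m+\delta\gamma)$, with $D^{-d/2}=1-O(\delta^2N)=1-O(\delta)$, yields

$$
H(m')=D^{-d/2}H(m)+\delta\,\nabla H\cdot\gamma+O\bigl(\delta^2(|m|+\delta)^{d-2}\bigr).\tag{A.2}
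$$

If $H\ge0$, it follows that

$$
\mathbb EH(m')\le(1-c\delta^2N)H(m)+\delta\,\nabla H\cdot B+C\delta^2(|m|+\delta)^{d-2}.\tag{A.3}
$$

## B The population loss near the origin

**Lemma B.1.** *On the open disc, $F$ is smooth, $B=(I-mm^\top)\nabla F$, and*

$$
F=|\kappa|(q^2-p^2)+O(|m|^6),
$$

*with no remainder if $\sigma=h_4$. In particular, $|B|\le C(|\kappa||m|^3+|m|^5)$ on the closed disc. If $\kappa\ne0$, there is $s_*\in(0,\frac12)$ such that $F>0$ on $\mathcal E=\{s=s_*,\,p=0\}$ and*

$$
q\,\nabla q\cdot B\ge4|\kappa|sq^2,\qquad p\,\nabla p\cdot B\le-4|\kappa|sp^2\qquad\text{for }s\le s_*.\tag{B.1}
$$

*Proof.* Given $(y,\xi)$, we have $T\sim\mathcal N(m\cdot\xi,1-s)$. Differentiating this density under the expectation shows that $F$ is smooth for $s<1$. The vector $\mathbb Eg$ is the spherical gradient of $w\mapsto F(m)$, and projecting it on $u,v$ gives the formula for $B$.

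Let $m=r(\cos\theta,\sin\theta)$, so that $m\cdot\xi=rX$ with $X=R\cos(\psi+\theta)$. For $y=-1$, the variable $X$ is standard Gaussian. For $y=+1$, it is symmetric with variance one. Moreover, $\mathbb ER^4=8$ and $\mathbb Ee^{4i\psi}=J_4(4\varepsilon)$ by Bessel's integral, so

$$
\mathbb Eh_4(X)=8\,\mathbb E\cos^4(\psi+\theta)-3=J_4(4\varepsilon)\cos4\theta.
$$

By Mehler's formula, the Taylor polynomial of $F$ of degree four is $\kappa r^4\cos4\theta=|\kappa|(q^2-p^2)$, and it equals $F$ when $\sigma=h_4$. As $F$ is even, the remainder is $O(r^6)$.

The gradients of $p$ and $q$ are orthogonal, with squared length $4s$. Hence $f=\nabla q\cdot B-8|\kappa|sq$ is smooth and $O(|m|^6)$. We can write $q=2\mu_1\mu_2$ in orthonormal coordinates whose sign changes are symmetries of the square. These preserve $F$ and negate $q$, so $f$ is odd in each $\mu_i$. Therefore

$$
f=\int_0^{\mu_1}\!\!\int_0^{\mu_2}\partial_1\partial_2f,\tag{B.2}
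$$

which is $O(|q|s^2)$. Likewise $\nabla p\cdot B=-8|\kappa|sp+O(|p|s^2)$. It remains to take $s_*$ small. ∎

## C Hardness below cubic sample complexity

**Lemma C.1 (Confinement).** *For each integer $k\ge2$ there are $b_k,C>0$ such that, for all $n$ and all $\ell>0$,*

$$
P\Bigl(\max_{t\le n}s_t\ge\ell\Bigm|w_0\Bigr)\le\Bigl(\frac{s_0}{\ell}\Bigr)^k+\frac{Cn\delta^2N}{(N\ell)^k}+Cn\delta\,(\ell^\nu-b_k\delta N)_+ .
$$

*This holds with $\nu=1$ in general, and with $\nu=2$ if $\kappa=0$.*

*Proof.* Apply (A.3) to $H=s^k$, for which $\nabla H\cdot B\le Cs^{k+\nu}$. The last term of (A.3) is at most $C\delta^2(s^{k-1}+N^{1-k})$. By Young's inequality, this is at most $\frac c2\delta^2Ns^k+C'\delta^2N^{1-k}$. Thus

$$
\mathbb E\,s(m')^k-s^k\le C\delta s^k(s^\nu-b_k\delta N)+C\delta^2N^{1-k}.
$$

Sum up to time $n$ or the first time that $s_t\ge\ell$, whichever comes first, and apply Markov's inequality. ∎

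Recall that $\sqrt N\,m_0$ converges to a standard Gaussian vector, in law and in all moments.

*Proof of Theorem 1(a).* Take $k=2$, $\nu=1$, $K=(N^3/n)^{1/4}\to\infty$ and $\ell=\max\{K/N,\,b_2\delta N\}\to0$. The first term in Lemma C.1 has mean $O(K^{-2})$, and the second is $O(n/N^3)$. The third vanishes unless $b_2\delta N<K/N$, in which case it is $O(nK^2/N^3)=O(K^{-2})$. ∎

*Proof of "only if" in Theorem 1(b).* Suppose that $n\delta\le AN$ along a subsequence. With $k=2$, $\nu=1$ and $\ell=\lambda/N$, the bound is at most $(Ns_0/\lambda)^2+o(1)+CA\lambda$. For a small constant $\lambda$, this is below $1/2$ on the event $Ns_0\le\lambda/2$, whose probability is bounded away from zero. So $P(s_n<\lambda/N)$ does not tend to zero. ∎

## D Learning the phase at cubic sample complexity

In this appendix $\kappa\ne0$ and $\delta\ll N^{-2}$. Let $\tau$ be the first time that $s_t\ge s_*$.

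### D.1 Leaving the saddle

**Lemma D.1 (Escape).** *If $n\delta\gg N$, then $P(\tau\le n)\to1$.*

*Proof.* For a large constant $K$, set

$$
a=K\sqrt\delta+\frac1{n\delta},\qquad V=\frac a{\max\{|q|,a\}}.
$$

Since $Na\to0$ and the limit law of $Nq(m_0)$ has no atom at zero, $\mathbb EV(m_0)\to0$.

Suppose that $s<s_*$ and $q>a$. The case $q<-a$ is symmetric. By (A.2),

$$
\Delta:=q(m')-q=\delta\,\nabla q\cdot\gamma+O\bigl(\delta^2(1+N|q|)\bigr).\tag{D.1}
$$

As $s\ge q\ge K\sqrt\delta\ge K\delta N$, the error is $O(\delta sq/K)$. For large $K$, (B.1) gives $\mathbb E\Delta\ge3|\kappa|\delta sq$. Also $\mathbb E\Delta^2\le C\delta^2s$. Next,

$$
V(m')\le\frac a{\max\{q+\Delta,a\}}\le\frac aq-\frac{a\Delta}{q^2}+\frac{\Delta^2}{q^2}.
$$

For $q+\Delta\ge a$, this follows from $\frac1{q+\Delta}=\frac1q-\frac\Delta{q^2}+\frac{\Delta^2}{q^2(q+\Delta)}$. Lowering $\Delta$ further leaves the middle term fixed and increases the right-hand side. Since $\delta\le aq/K^2$, taking expectations gives

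$$
\mathbb EV(m')-V(m)\le\frac{\delta s}{q^2}\bigl(C\delta-3|\kappa|aq\bigr)\le-2|\kappa|\delta a.
$$

Let $\tau'$ be the minimum of $n$, $\tau$ and the first time that $|q|\le a$. Optional stopping gives

$$
\mathbb E\bigl[V(m_{\tau'})+2|\kappa|\delta a\,\tau'\bigr]\le\mathbb EV(m_0)\to0.
$$

On $\{\tau>n\}$, either $V(m_{\tau'})=1$ or $\delta a\tau'=\delta an\ge1$. Hence $P(\tau>n)\to0$. ∎

### D.2 Staying away from the saddle

**Lemma D.2 (Barrier).** *There are a polynomial $G(m)$ and $c,\eta>0$ such that, on the closed disc: $G>1$ on $\mathcal E$; $G<0$ where $|m|<\eta$; and $\nabla G\cdot B\ge c$ where $0\le G\le1$.*

*Proof.* The function $\Phi(m,\rho)=\mathbb E[y\sigma(m\cdot\xi+\rho Z)]$ is $C^1$ on $\mathbb R^3$ and even in $\rho$. On $\mathbb S^2$ it equals $F(m)$, and the first two coordinates of its spherical gradient are $B(m)$.

Its critical values on $\mathbb S^2$ form a compact set. This set is null by Sard's theorem, applied on the two open hemispheres, where $\Phi$ is smooth, and on the circle $\rho=0$. So some interval $[f_0,f_1]\subset(0,\min_{\mathcal E}F)$, with $f_0<f_1$, has a neighbourhood free of critical values.

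Approximate $\Phi$ in $C^1$ by a polynomial that is even in $\rho$. On the sphere, this is a polynomial $Q(m)$, and $\nabla Q\cdot B$ is the inner product of the spherical gradients of $Q$ and $\Phi$. For a close enough approximation, it is positive on $\{f_0\le Q\le f_1\}$, while $Q(0)<f_0$ and $Q>f_1$ on $\mathcal E$. Take $G=(Q-f_0)/(f_1-f_0)$. ∎

**Lemma D.3 (One-way crossing).** *Fix $A\ge1$, a region $\Omega$ and a polynomial $H$ with $\nabla H\cdot B\ge c$ on $\Omega\cap\{0\le H\le1\}$. From any starting point, with probability $1-O(\delta^A)$, the following holds up to time $\delta^{-A}$. Every step of $m$ has length at most $\delta^{3/4}$, and whenever $H(m_t)\ge\frac14$ and $m_t,\dots,m_{t+j-1}\in\Omega$,*

$$
H(m_{t+j})\ge\min\{1,\;H(m_t)+c\delta j/4\}-C\sqrt\delta.
$$

*Proof.* By (A.1), $m'-m=O(\delta)$ and $H(m')-H(m)=\delta\nabla H\cdot\gamma+O(\delta^2N)$. So the martingale part $M$ of $H(m_t)$ has increments $O(\delta)$. Burkholder's and Markov's inequalities give

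$$
P\bigl(|M_{t+j}-M_t|>\delta^{3/4}\sqrt j\,\bigr)+P\bigl(|m_{t+1}-m_t|>\delta^{3/4}\bigr)\le C_k\delta^{k/4}.
$$

Take $k=12A$ and exclude all these events by a union bound. Over $j$ consecutive steps taken from $\Omega\cap\{0\le H\le1\}$, the value of $H$ then gains at least

$$
c\delta j/2-\delta^{3/4}\sqrt j\ge c\delta j/4-\sqrt\delta/c.
$$

By induction on $j$, we may assume that $H\ge0$ at times $t,\dots,t+j-1$. If also $H\le1$ at all these times, apply the last bound from time $t$. Otherwise apply it from just after the last of them at which $H>1$, when $H\ge1-C\delta^{3/4}$. ∎

*Proof of "if" in Theorem 1(b).* Choose $\lambda\in(0,s_*)$ so small that $G>1$ on $\{|s-s_*|\le\lambda,\ |p|\le2\lambda\}$. Decrease $\eta$ so that $\eta^2\le\lambda$, and suppose that $|m_0|<\eta$.

By (B.1) and $s\ge|p|$, Lemma D.3 applies to $H=2-(p/\lambda)^2$ on $\Omega=\{s<s_*\}$, and $H(m_0)\ge1$. On the event of that lemma, $\tau\le\delta^{-A}$ implies $|p(m_\tau)|\le2\lambda$ and $s_\tau\le s_*+\lambda$, so $G(m_\tau)>1$. Applying the lemma again, to $G$ on the whole disc, we obtain

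$$
P\bigl(G(m_t)\ge\tfrac12\text{ whenever }\tau\le t\le\delta^{-A}\bigm|w_0\bigr)=1-O(\delta^A).\tag{D.2}
$$

Together with Lemma D.1 and $P(|m_0|<\eta)\to1$, this gives $P(|m_n|\ge\eta)\to1$ when $N/\delta\ll n\le\delta^{-A}$. This covers every polynomial $n$, which is the range treated in [2]. Longer runs are covered by Lemma D.5 below. ∎

### D.3 Runs of arbitrary length

This subsection is needed only for super-polynomial $n$. Over such times SGD may return to the saddle, and we show that returns are brief and rare. By rotation invariance orthogonally to $u,v$, the process $m_t$ is a Markov chain.

**Lemma D.4.** *From any starting point, $\mathbb E\tau\le2\delta^{-4}$.*

*Proof.* Let $s<s_*$. The class $y=-1$ gives $\mathbb E\gamma\gamma^\top\succeq\frac12\mathbb E\sigma'(Z)^2(I-mm^\top)\succeq cI$. So (A.1) and (D.1) yield

$$
\mathbb Es(m')-s\ge c\delta^2-C\delta s,\qquad\mathbb E\Delta^2\ge c\delta^2s-C\delta^4.
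$$

By (A.1), we also have $\Delta=\delta\nabla q\cdot\gamma+\delta^2q(\gamma)+O(\delta^2N|q|+\delta^3N)$. The function $m\mapsto\mathbb Eq(\gamma)$ is smooth for the same reason as $F$, and odd in each $\mu_i$. It is thus $O(|q|)$ by (B.2). With (B.1), this gives

$$
2q\,\mathbb E\Delta\ge8|\kappa|\delta sq^2-C\delta^2Nq^2-C\delta^3Ns.
$$

Now $\delta^2Nq^2\le N\sqrt\delta\cdot\delta^{3/2}s|q|\le N\sqrt\delta\,(\delta sq^2+\delta^2s)$, and $N\sqrt\delta\to0$. Adding the estimates, the mean increment of $q^2+\delta^{3/2}s$ is at least $c\delta^{7/2}-C\delta^4\ge\delta^4$. This function takes values in $[0,2]$, so optional stopping concludes. ∎

**Lemma D.5.** *We have $\sup_{n\ge\delta^{-5}}P(|m_n|<\eta)\to0$.*

*Proof.* Suppose that $G(m)\ge\frac12$, so that $|m|\ge\eta$. If $y=-1$, then $x-Tw$ is standard Gaussian in $w^\perp$ and independent of $T$. In coordinates whose first axis points along $m$, (A.1) becomes

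$$
m'=\frac{(|m|+\omega\rho\zeta_1,\ \omega\zeta_2)}{\sqrt{1+\omega^2(\zeta_1^2+\zeta_2^2+\chi)}},\qquad\omega=-\delta\sigma'(T),
$$

where $T,\zeta_1,\zeta_2\sim\mathcal N(0,1)$ and $\chi\sim\chi^2_{N-3}$ are independent.

Fix a compact interval $\mathcal I$ of positive length on which $\sigma'\ne0$. Call a step a *renewal* if $G(m)\ge\frac12$, $y=-1$, $T\in\mathcal I$, $|\zeta_1|,|\zeta_2|\le1$ and $\chi\le N$. A step from $\{G\ge\frac12\}$ is a renewal with probability at least $c$.

A renewal moves $m$ by at most $C\delta$. Given $T$ and $\zeta_1$, the angle of $m'$ is a monotone function of $\zeta_2$ alone, with slope at least $c\delta$ in absolute value. Given also $\zeta_2$, the radius is monotone in $\chi$, with slope at least $c\delta^2$ in absolute value. Since $\zeta_2$ and $\chi$ have uniformly bounded densities, every Borel set $S$ satisfies

$$
P(\text{renewal},\ m'\in S)\le C\delta^{-3}\,\mathrm{area}\bigl(S\cap\{G\ge\tfrac14\}\bigr).\tag{D.3}
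$$

Let $\Gamma(m)$ be the expected number of visits to $\mathcal D=\{|m|<\eta\}$ before the first renewal, starting from $m$.

From any point of $\mathcal D$, Lemma D.4 gives $\tau\le\delta^{-5}/2$ with probability $1-O(\delta)$. By (D.2), a renewal therefore occurs within $\delta^{-5}$ steps with probability $1-o(1)$, uniformly over $\mathcal D$. The strong Markov property gives $\sup\Gamma\le C\delta^{-5}$.

From any point of $\{G\ge\frac14\}$, apply Lemma D.3 with $A=9$. On its event, $G$ is positive up to time $\delta^{-9}$, and at least $\frac12$ from time $C/\delta$ until then. So a renewal precedes the first visit to $\mathcal D$ with probability $1-O(\delta^9)$. Hence $\Gamma\le C\delta^4$ on $\{G\ge\frac14\}$.

Decomposing according to the last renewal up to time $n$ and using (D.3),

$$
P(m_n\in\mathcal D)\le P(\text{no renewal by time }n)+C\delta^{-3}\int_{\{G\ge1/4\}}\Gamma(m)\,dm.
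$$

For $n\ge\delta^{-5}$, the first term is $o(1)$ because $P(m_0\in\mathcal D)\to1$. The second is $O(\delta)$. ∎

## E Necessity of the corrections

*Proof of Proposition 2.* (i) Apply Lemma C.1 with $\nu=1$ and $\ell=b_k\delta N\to0$. The third term vanishes, and the mean of the other two is at most

$$
C(N\ell)^{-k}+C\frac n{N^3}(N\ell)^{2-k}.
$$

Since $N\ell\ge b_k\log^\beta N$, this tends to zero when $k>2+A/\beta$.

(ii) Take $\nu=2$ and $\ell=(b_k\delta N)^{1/2}\to0$. The third term again vanishes. Since $N\ell\ge c\sqrt N/\log N$, the mean of the other two tends to zero for large $k$.

(iii) Here $\kappa>0$, $p=2\alpha_u\alpha_v$ and $F=\kappa(q^2-p^2)$ exactly. Thus $B=\nabla F-4Fm$ and $|F|\le\kappa s$, so

$$
p\,\nabla p\cdot B=-8p^2(\kappa s+F)\le0
$$

on the whole disc. By (A.3), $\mathbb E\,p(m')^2\le(1-c\delta^2N)p^2+C\delta^2$. Iterating gives $\mathbb E\,p(m_n)^2\le\mathbb E\,p(m_0)^2+C/(cN)=O(1/N)$ for every $n$. ∎
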